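\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,natbib}
\usepackage[T1]{fontenc}
\usepackage[algo2e,ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\bibpunct{(}{)}{;}{a}{,}{,}

\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\title{Universal Features by Halving}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A universal representation is a code for an input $X\sim D$ from which each
function in a class $\F$ can be predicted with error at most $\eps$.
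Hu, Jayant, Li, Okoroafor, and Shetty showed by an entropy potential argument
that a greedy algorithm finds one with $O(d^*\log(1/\eps))$ bits, using
$O((d^*/\eps)\log(1/\eps))$ members of $\F$, where $d^*$ is the dual VC
dimension. We prove their theorem, for the same algorithm and with smaller
explicit constants, by counting. Let the label patterns of the selected
functions vote on each label in turn. A wrong vote eliminates at least half of
the voters, so no input sees many wrong votes; yet the selection rule makes
every vote wrong with probability more than $\eps$. This observation and
Sauer's lemma give the theorem. Because the votes do not depend on $D$, the
argument also shows that polynomially many unlabeled samples suffice to learn a
representation of this length, which answers a question of the same authors.
\end{abstract}

{\small\noindent\textbf{Keywords:} universal representations, dual VC
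dimension, Halving algorithm\par}

\section{Introduction}

A data point often has to be summarized before its use is known. A released
feature vector will be fed to classifiers that have not been trained yet, and a
stored sketch will face queries that have not been asked yet. If the possible
uses form a known family of functions, how short can the summary be?

\citet{hu2026} formalize the question as follows. Fix a class
$\F\subseteq\{0,1\}^{\X}$ and a distribution $D$ on $\X$. A \emph{universal
representation} of length $b$ and error at most $\eps$ is a pair of
deterministic maps $\Enc:\X\to\{0,1\}^b$ and
$\Dec:\{0,1\}^b\times\F\to\{0,1\}$, with $\Enc$ measurable, such that
\begin{equation}\label{eq:guarantee}
  \Pr_{X\sim D}\bigl[\Dec(\Enc(X),f)\ne f(X)\bigr]\le\eps
  \qquad\text{for every } f\in\F .
\end{equation}
When the two maps may share random bits, length $O(d^*\log(1/\eps))$ was known
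to be sufficient, and necessary in the worst case, where $d^*$ is the dual VC
dimension of $\F$ \citep{kremer1999,molinaro2015,bottesch2015}. The main
theorem of \citet{hu2026} removes the randomness.

\begin{theorem}[\citealp{hu2026}, Theorem 1.1]\label{thm:main}
Suppose that $\F\subseteq\{0,1\}^{\X}$ consists of measurable functions and has
dual VC dimension $1\le d^*<\infty$. For any distribution $D$ and any
$0<\eps\le1/4$, Algorithm~\ref{alg:greedy} builds a universal representation
with error at most $\eps$ and length $O(d^*\log(1/\eps))$, whose encoder
depends only on the values of $O((d^*/\eps)\log(1/\eps))$ members of $\F$.
\end{theorem}

Their algorithm keeps selecting functions that are hard to predict from the
earlier selections. Their analysis tracks the Shannon entropy of the selected
labels. It converts prediction error into conditional entropy, sums the
increments by the chain rule, bounds entropy by the logarithm of the support
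size, and applies Sauer's lemma. A calculus lemma then solves the resulting
inequality for the number of selections.

\subsection{Our Contributions}

We prove Theorem~\ref{thm:main} without entropy. Suppose that $t$ functions
have been selected and that they realize $N$ label patterns. Reveal the labels
of an input one at a time, and guess each label by an \emph{unweighted} vote
among the patterns that are still consistent. Every input sees at most $\log N$
wrong guesses, while the selection rule makes every guess wrong with
probability more than $\eps$. Together with Sauer's lemma, this gives
\[
  \eps t\ \le\ \log N\ \le\ d^*\log\frac3\eps+\frac{\eps t}2 ,
\]
and the bounds on both $t$ and $\log N$ can be read off. The complete proof is
in Section~\ref{sec:proof}.

We keep the algorithm of \citet{hu2026} and their plan of comparing the number
of selections with the number of patterns. We no longer need their entropy
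facts (their Fact~2.3), the entropy increment (their Lemma~4.2), the stopping
calculation (their Lemma~C.2), or the separate case $t<d^*$. The only result we
quote is Sauer's lemma, which their proof also uses.

The two arguments differ in the role of $D$. The entropy potential is defined
from the masses of the cells, whereas the votes ignore these masses and their
mistake bound holds at every single input. The votes can therefore serve as
decoders even on cells that contain no sample. This gives a positive answer to
Question~5.5 of \citet{hu2026}, whose learner for length
$O(d^*\log(1/\eps))$ uses more than $(1/\eps)^{d^*+1}$ samples.

\begin{theorem}[Optimal length from polynomially many samples]\label{thm:samples}
Let $\F$ have VC dimension $d$ and dual VC dimension $d^*$, both finite and
positive. For $0<\eps\le1/4$ and $0<\delta<1$, Algorithm~\ref{alg:sample} takes
\[
  O\!\left(\frac{d\,d^*}{\eps^2}\log^2\frac1\eps+\frac1\eps\log\frac1\delta\right)
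\]
independent unlabeled samples from an unknown $D$ and returns a representation
of length at most $\lceil2d^*\log(12/\eps)\rceil$ that satisfies
\eqref{eq:guarantee} with probability at least $1-\delta$.
\end{theorem}

\subsection{Related work}

\paragraph{Halving and transductive online learning.}
Voting among the consistent hypotheses is the Halving algorithm
\citep{barzdin1972,littlestone1988}, and Lemma~\ref{lem:halving} is its
classical mistake bound. Pairing it with Sauer's lemma is standard in the
transductive online model of \citet{bendavid1997}, where the sequence of
instances is announced in advance; see \citet{kakade2005} and
\citet[Theorem~4.1]{hanneke2023}. Our contribution is to apply this bound to
the dual class and in hindsight, with the greedy selections as the announced
sequence.

\paragraph{Entropy and cumulative error.}
\citet{haussler1994} bound the mistakes of Bayes-optimal sequential prediction
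through information gain and VC dimension. The proof of \citet{hu2026} can be
read as an argument of this kind for the dual class, with $D$ as the prior. We
avoid analyzing the optimal predictor: any predictor gives an upper bound on
its error, so we choose one whose mistakes can simply be counted.

\paragraph{Partitions and covers.}
\citet{adams2012} show that finite partitions approximate every VC class.
\citet[Appendix~A.3]{hanneke2015} build from samples a partition on whose cells
each function is nearly constant. Partitioning by all the members of a cover
gives length $O(d\,d^*\log(1/\eps))$ \citep[Theorem~5.3]{hu2026}. Our learner
borrows that empirical cover as its first step, but only to make the class
finite.

\section{Preliminaries}

\paragraph{Notation and measurability.}
We write $\log$ for $\log_2$ and $[t]$ for $\{1,\ldots,t\}$. The class $\F$ is
nonempty and its members are measurable. In Theorem~\ref{thm:samples} we also
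assume, as \citet{hu2026} do, that the learner's choices and the
uniform-convergence events are measurable.

\subsection{Patterns and dual VC dimension}

For a list $\bg=(g_1,\ldots,g_t)$ from $\F$, possibly with repetitions, the
\emph{pattern} of an input $x$ is $Z_{\bg}(x)=(g_1(x),\ldots,g_t(x))$. Let
$N_{\bg}=|Z_{\bg}(\X)|$ be the number of realized patterns. The empty list has
one pattern.

\begin{definition}[Primal and dual VC dimension]
The \emph{dual VC dimension} $d^*$ is the largest $t$ for which some
$\bg\in\F^t$ has $N_{\bg}=2^t$. The \emph{VC dimension} $d$ is the largest size
of a subset of $\X$ on which $\F$ induces every binary labeling.
\end{definition}

\begin{fact}[Sauer's lemma; \citealp{sauer1972,shelah1972}]\label{fact:sauer}
Every $\bg\in\F^t$ satisfies $N_{\bg}\le\sum_{j=0}^{d^*}\binom tj$.
\end{fact}

\subsection{Representations generated by functions}

A list $\bg\in\F^t$ gives an encoder of length $\lceil\log N_{\bg}\rceil$:
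number the realized patterns and output the number of $Z_{\bg}(x)$. The best
error with which $f$ can be decoded from it is
\begin{equation}\label{eq:err}
  \err_{\bg}(f)=\min_{\beta:\{0,1\}^t\to\{0,1\}}\
  \Pr_{X\sim D}\bigl[\beta(Z_{\bg}(X))\ne f(X)\bigr].
\end{equation}
Since $\beta$ can be optimized separately on each pattern, the minimum is
attained by \emph{majority decoding}, which outputs a most likely value of
$f(X)$ given the pattern.

\section{A short representation by halving}\label{sec:main}

Algorithm~\ref{alg:greedy} is the construction of \citet{hu2026}. If several
functions qualify in a round, any of them may be chosen.

\begin{algorithm2e}[ht]
  \caption{\textsc{Greedy}$(\F,D,\eps)$}\label{alg:greedy}
  \DontPrintSemicolon
  Start with the empty list $\bg$\;
  \While{some $f\in\F$ has $\err_{\bg}(f)>\eps$}{$\bg\gets(\bg,f)$\;}
  \Return{the encoder given by $\bg$, with majority decoding}\;
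\end{algorithm2e}

\subsection{The halving argument}\label{sec:proof}

We prove Theorem~\ref{thm:main} in the following explicit form.

\begin{theorem}[Deterministic upper bound]\label{thm:explicit}
For every $D$ and $0<\eps\le1/4$, Algorithm~\ref{alg:greedy} stops after at
most $(2d^*/\eps)\log(3/\eps)$ selections. Its output has error at most $\eps$
and length at most $\lceil2d^*\log(3/\eps)\rceil$.
\end{theorem}

\begin{lemma}[Halving]\label{lem:halving}
For every $\bg\in\F^t$ there are \emph{votes}
$v_{\bg,1},\ldots,v_{\bg,t}:\X\to\{0,1\}$ such that $v_{\bg,i}(x)$ is a function
of $g_1(x),\ldots,g_{i-1}(x)$, and every $x\in\X$ has
$v_{\bg,i}(x)\ne g_i(x)$ for at most $\log N_{\bg}$ indices $i$.
\end{lemma}

\begin{proof}
Start with the $N_{\bg}$ realized patterns as voters. In round $i$, let
$v_{\bg,i}(x)$ be the more common $i$th bit among the remaining voters, with
ties going to $0$, and then remove the voters whose $i$th bit differs from
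$g_i(x)$. The voters present in round $i$ are determined by
$g_1(x),\ldots,g_{i-1}(x)$. A wrong vote removes at least half of them, and the
voter $Z_{\bg}(x)$ is never removed. So at most $\log N_{\bg}$ votes are wrong.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Let $\bg=(g_1,\ldots,g_t)$ be the list at any point of the run. By the
selection rule and \eqref{eq:err}, \emph{every} function of
$g_1(X),\ldots,g_{i-1}(X)$ differs from $g_i(X)$ with probability more than
$\eps$. In particular the $i$th vote does, so Lemma~\ref{lem:halving} and
linearity of expectation give
\begin{equation}\label{eq:halving}
  \eps t\ \le\ \sum_{i=1}^t\Pr\bigl[v_{\bg,i}(X)\ne g_i(X)\bigr]\ \le\ \log N_{\bg}.
\end{equation}
By Fact~\ref{fact:sauer}, the binomial theorem, and
$1+\eps/3\le e^{\eps/3}\le2^{\eps/2}$,
\begin{equation}\label{eq:count}
  \Bigl(\frac\eps3\Bigr)^{d^*}N_{\bg}
  \ \le\ \sum_{j=0}^{d^*}\binom tj\Bigl(\frac\eps3\Bigr)^j
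  \ \le\ \Bigl(1+\frac\eps3\Bigr)^t\ \le\ 2^{\eps t/2}.
\end{equation}
The right side is at most $\sqrt{N_{\bg}}$ by \eqref{eq:halving}. Hence
$\eps t\le\log N_{\bg}\le2d^*\log(3/\eps)$ throughout the run. The algorithm
therefore stops within the stated bounds, and when it stops,
$\err_{\bg}(f)\le\eps$ for every $f\in\F$.
\end{proof}

\subsection{Comparison of constants}

Theorem~4.1 of \citet{hu2026} gives fewer than $(4d^*/\eps)\log(1/\eps)$
selections and length at most $\lceil d^*\log((4e/\eps)\log(1/\eps))\rceil$.
These explicit bounds follow as well. Put $\tau=(2d^*/\eps)\log(3/\eps)$, which
is less than $(4d^*/\eps)\log(1/\eps)$ because $3<1/\eps$. We showed that
$t\le\tau$. Using $d^*/\tau$ in place of $\eps/3$ in the first two inequalities
of \eqref{eq:count} then gives
\[
  \log N_{\bg}\le d^*\log\frac{e\tau}{d^*}
  =d^*\log\Bigl(\frac{2e}\eps\log\frac3\eps\Bigr)
  <d^*\log\Bigl(\frac{4e}\eps\log\frac1\eps\Bigr).
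\]
The gain in constants comes only from the final calculation. Entropy gives
$2\eps t\le\log N_{\bg}$, which is better than \eqref{eq:halving} by a factor
of two that the theorem does not need.

\section{Learning universal representations from samples}\label{sec:samples}

Suppose now that the learner knows $\X$ and $\F$ but sees $D$ only through
samples. A majority decoder has one free bit for each of up to
$(1/\eps)^{O(d^*)}$ patterns, and fitting these bits is what makes the sample
bound of \citet{hu2026} exponential in $d^*$.

The proof above, however, applies the selection rule only to votes, and a vote
is specified by a list of $O((d^*/\eps)\log(1/\eps))$ functions and an index.
We would like to allow only these decoders. The obstacle is that the $i$th vote
depends on functions selected after round $i$. We handle this by looking ahead:
a function is selected only if its vote has large empirical error under
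\emph{every} continuation of the list. The true continuation is one of them, so
the same two inequalities bound the run. At the end, each function has some
continuation whose vote decodes it well. After reducing $\F$ to a finite cover,
a union bound over lists carries this guarantee from the sample to $D$.
Appendix~\ref{app:samples} gives the algorithm and proves
Theorem~\ref{thm:samples}.

\section{Discussion}

The greedy algorithm stops because each selection forces more than $\eps$
expected mistakes on every sequential predictor, and the Halving algorithm
makes few mistakes. This reason does not involve the probabilities of
individual patterns, which is why it remains useful when they cannot be
estimated.

We leave two questions open. The sample bound in Theorem~\ref{thm:samples} is
nearly quadratic in $1/\eps$, while the lower bound of
\citet[Theorem~5.4]{hu2026} is $\Omega((1/\eps)\log(1/\eps))$. We also do not
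settle their question of whether $O(d^*/\eps)$ selected functions always
suffice. Our learner searches over all continuations of a list, and we make no
claim about its running time.

\section*{AI Disclosure}
This paper, including its proofs, was written by Claude, an AI model developed
by Anthropic.

\appendix
\section{Learning from samples: algorithm and proof}\label{app:samples}

Nothing in this appendix is needed for Theorem~\ref{thm:main}. Write
$\widehat D_S$ for the empirical distribution of a sample $S$. We use two
standard facts to reduce to a finite class. The first is the packing bound of
\citet{haussler1995}. The second is the relative deviation bound
\citep{anthony1993} for the sets $\{f\ne f'\}$ with $f,f'\in\F$, which form a
class of VC dimension $O(d)$.

\begin{fact}[Empirical covers]\label{fact:cover}
There is an absolute constant $C\ge1$ such that the following hold for
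$0<\gamma\le1/4$ and $0<\delta<1$.
\begin{enumerate}
\item[(i)] For every sample $S$ there is a \emph{$\gamma$-cover}
$\F_0\subseteq\F$ of size at most $(C/\gamma)^d$: each $f\in\F$ has a
representative $\bar f\in\F_0$ with $\widehat D_S(f\ne\bar f)\le\gamma$.
\item[(ii)] If $S\sim D^m$ and
$m\ge(C/\gamma)(d\log(1/\gamma)+\log(2/\delta))$, then with probability at
least $1-\delta/2$, all $f,f'\in\F$ satisfy
$D(f\ne f')\le2\widehat D_S(f\ne f')+\gamma$.
\end{enumerate}
\end{fact}

Set
\[
  \gamma=\frac\eps6,\qquad \eta=\frac\eps4,\qquad
  T=\Bigl\lfloor\frac{2d^*}\eta\log\frac3\eta\Bigr\rfloor+1,\qquad
  n=\Bigl\lceil\frac{16}\eps\ln\frac{2T(C/\gamma)^{dT}}\delta\Bigr\rceil .
\]
The learner draws independent samples $S_1\sim D^m$ and $S_2\sim D^n$, where
$m$ is the least integer allowed by Fact~\ref{fact:cover}(ii). It uses $S_1$ to
choose a cover $\F_0$. For $\bh\in\F_0^T$ and $i\in[T]$, let
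\[
  E_{\bh,i}=\{x\in\X: v_{\bh,i}(x)\ne h_i(x)\}
\]
be the error set of the vote constructed in Lemma~\ref{lem:halving}. These sets
do not depend on $S_2$. Given $\bg\in\F_0^t$ with $t<T$ and $f\in\F_0$, a
\emph{witness} for $(\bg,f)$ is a list $\bh\in\F_0^T$ that begins with
$(\bg,f)$ and satisfies $\widehat D_{S_2}(E_{\bh,t+1})\le\eta$.

\begin{algorithm2e}[ht]
  \caption{\textsc{LookaheadGreedy}$(\F,S_1,S_2,\eps)$}\label{alg:sample}
  \DontPrintSemicolon
  $\F_0\gets$ a $\gamma$-cover for $S_1$ as in Fact~\ref{fact:cover}(i)\;
  Start with the empty list $\bg$\;
  \While{$|\bg|<T$ and, for some $f\in\F_0$, there is no witness for $(\bg,f)$}{
    $\bg\gets(\bg,f)$\;}
  $\Enc\gets$ the encoder given by $\bg$\;
  $\Dec(\Enc(x),f)\gets v_{\bh,|\bg|+1}(x)$, where $\bh$ is a fixed witness for
  $(\bg,\bar f)$\;
  \Return{$(\Enc,\Dec)$}\;
\end{algorithm2e}

\begin{proof}[Proof of Theorem~\ref{thm:samples}]
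\emph{Termination and length.}
The derivation of \eqref{eq:count} did not use the selection rule. With $\eta$
in place of $\eps$, it shows that every $\bg\in\F^t$ satisfies
\begin{equation}\label{eq:count-eta}
  \log N_{\bg}\le d^*\log\frac3\eta+\frac{\eta t}2 .
\end{equation}
Suppose that the loop builds a list $\bg$ of length $T$. For each $i\in[T]$,
this list begins with $(g_1,\ldots,g_i)$, which had no witness when $g_i$ was
selected. Thus $\widehat D_{S_2}(E_{\bg,i})>\eta$ for every $i$, and averaging
Lemma~\ref{lem:halving} over $S_2$ gives $\eta T\le\log N_{\bg}$. By
\eqref{eq:count-eta}, $T\le(2d^*/\eta)\log(3/\eta)$, contrary to the choice of
$T$.

So the loop ends with a list $\bg$ of length $t\le T-1$, and $(\bg,f)$ has a
witness for every $f\in\F_0$. A witness $\bh$ begins with $\bg$, so
$v_{\bh,t+1}(x)$ is a function of $Z_{\bg}(x)$ and the decoder is well defined;
on unused codewords let it output $0$. Since
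$\eta t/2\le d^*\log(3/\eta)$, inequality \eqref{eq:count-eta} gives
$\log N_{\bg}\le2d^*\log(12/\eps)$.

\emph{Error.}
By Fact~\ref{fact:cover}, with probability at least $1-\delta/2$ every
$f\in\F$ has $D(f\ne\bar f)\le3\gamma=\eps/2$. Now condition on $S_1$. If a
fixed set $E$ has $D(E)>\eps/2$, the multiplicative Chernoff bound gives
\[
  \Pr\bigl[\widehat D_{S_2}(E)\le\eta\bigr]
  \le\Pr\bigl[\widehat D_{S_2}(E)\le D(E)/2\bigr]
  \le e^{-nD(E)/8}\le e^{-n\eps/16}.
\]
There are at most $T(C/\gamma)^{dT}$ sets $E_{\bh,i}$. By the choice of $n$,
with probability at least $1-\delta/2$ all those of empirical mass at most
$\eta$ have $D$-mass at most $\eps/2$. When both events hold, every $f\in\F$
and the witness $\bh$ for $(\bg,\bar f)$ satisfy
\[
  \Pr_{X\sim D}\bigl[\Dec(\Enc(X),f)\ne f(X)\bigr]
  \le D(E_{\bh,t+1})+D(f\ne\bar f)\le\eps .
\]
Finally, $T=O((d^*/\eps)\log(1/\eps))$, so
$m+n=O\bigl((dT\log(1/\eps)+\log(1/\delta))/\eps\bigr)$ is of the stated order.
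\end{proof}

\end{document}
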